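# Minimal Sampling Sets and Simulation Complexity of Interval Reachability under Jacobian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where, and how densely, a box of initial states must be sampled to bound the reachable set of a time-varying nonlinear system. The data are an interval matrix bounding the Jacobian, with diagonal intervals of positive length, and a bound on the second derivatives. For each state coordinate, we identify the smallest closed set of initial states on which its final maximum is attained for every system satisfying these bounds. This set is a union of faces. If $d$ is its dimension, then $O(\varepsilon^{-d/2})$ simulations give a guaranteed bound within $\varepsilon$ of the tight one. This order is optimal when the errors on the simulated states, first-order and second-order sensitivities are an arbitrarily small fixed fraction of $\varepsilon$, $\sqrt\varepsilon$ and $1$. It is also optimal for exact simulations if all Jacobian intervals have positive length. For every sign pattern of the Jacobian we give an explicit enclosure of the minimal set, which is exact for long horizons when the off-diagonal intervals contain zero and the diagonal ones share an interior point. For strongly connected patterns on $n$ states, its dimension is $0$, $1$, $n-2$ or $n-1$. In particular, the tight interval of a negative feedback ring is determined by $2n$ edges of the initial box.

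## 1. Introduction

Interval reachability analysis looks for a box containing every state that a system can reach at a given time from a box of initial states. Boxes are cheap to store and to intersect, which explains their use in abstraction-based control. The methods that obtain them from simulations fall into two families.

The first family exploits signs. For a monotone system, two vertices of the initial box determine the tight interval (Moor and Raisch, 2002). More generally, $2n$ vertices suffice in dimension $n$ if each entry of the sensitivity matrix keeps a constant sign (Xue et al., 2017). When signs vary, correction terms preserve soundness but not tightness (Meyer et al., 2018).

The second family samples the initial set. Meyer and Arcak (2019) derive bounds on the second-order sensitivity from Jacobian bounds, and combine them with a full grid to enclose the first-order sensitivity. Their cost is exponential in $n$, and the resulting reachability interval need not become tight. They leave cheaper sampling rules as future work. Later methods for general systems also have exponential cost (Lew et al., 2023), and exponential lower bounds are known for classes described by a Lipschitz constant (Dietrich et al., 2025; Liu et al., 2026). These lower bounds do not give the cost for a *given* interval bound on the Jacobian, as monotone systems show.

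This paper determines that cost for time-varying systems, for any horizon and any Jacobian bounds whose diagonal intervals have positive length. The deciding quantity is the number $d$ of sensitivities of one output that can vanish *simultaneously*, in the sense of Definition 5. It can be far smaller than the number that change sign.

- We identify the smallest closed set of initial states that always yields the tight bound. It is a union of faces of dimension at most $d$ (Theorem 8).
- Sampling this set gives accuracy $\varepsilon$ with $O(\varepsilon^{-d/2})$ simulations (Theorem 9). Under the simulation tolerances of Section 3, no adaptive or randomized algorithm has a better order (Theorem 10).
- For every sign pattern we give an explicit enclosure of this set, and conditions under which it is exact (Theorem 12). For negative feedback rings it is a polygon. If enough couplings of the ring are bounded away from zero, the polygon remains valid under weak arbitrary couplings, for all horizons above a prescribed positive value (Proposition 14).

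For arbitrary bounds, the minimal set is characterized through a linear inclusion, and we do not give an algorithm that computes it in all cases.

Section 2 collects the notation and two known results, and Section 3 states the problem. Section 4 studies the rows of the sensitivity matrix. Section 5 contains the algorithm and its optimality, and Section 6 the explicit sampling sets. Two examples are discussed in Section 7.

## 2. Preliminaries

### 2.1 Notations

We write $e_j$ for the unit vectors and $\|\cdot\|$ for the infinity norm. A matrix is in the *relative interior* of an interval matrix $\mathcal J=[\underline J,\overline J]$ if it belongs to $\mathcal J$ and avoids the endpoints of every interval of positive length.

The initial box is $X_0=[\underline x,\overline x]\subset\mathbb R^n$, with widths $w_j=\overline x_j-\underline x_j>0$. Its vertices are identified with sign vectors in $\{\pm1\}^n$, where $+1$ stands for the upper endpoint. For a row vector $p$, let $F(p)$ be the face on which $px$ is maximal. On this face, $x_j=\overline x_j$ if $p_j>0$, $x_j=\underline x_j$ if $p_j<0$, and $x_j$ is *free* if $p_j=0$.

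### 2.2 Signed graphs

The graph $\mathcal G$ of $\mathcal J$ has nodes $1,\dots,n$. For $j\ne l$, it has a positive edge $j\to l$ if $\overline J_{lj}>0$ and a negative edge $j\to l$ if $\underline J_{lj}<0$. Both may be present. The sign of a walk is the product of the signs of its edges. *Component* always means strongly connected component.

**Lemma 1** (Fernandes et al., 2024, Lemma 3.1). *Place $k<m$ tokens on distinct nodes of a strongly connected digraph with $m$ nodes. By moving one token at a time along an edge to an empty node, the tokens can be brought onto any prescribed set of $k$ nodes.*

### 2.3 Minors of transition matrices

For $n\ge3$, a matrix $A$ has the *cyclic pattern* if $A_{lj}\ge0$ for $|l-j|=1$, $A_{1n},A_{n1}\le0$, and all other off-diagonal entries are zero. Let $\Psi^{(2)}$ be the matrix of $2\times2$ minors of $\Psi$, indexed by pairs.

**Lemma 2** (see Weiss and Margaliot, 2021, Section 2.3). *If $\dot\Psi=A\Psi$, then $\dot\Psi^{(2)}=A^{[2]}\Psi^{(2)}$, where $A^{[2]}$ has diagonal entries $A_{jj}+A_{kk}$. If $A$ has the cyclic pattern, the off-diagonal entry of $A^{[2]}$ in position $(\{l,k\},\{j,k\})$ is $|A_{lj}|$, and the entries indexed by disjoint pairs are zero.*

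## 3. Problem formulation

Consider on $[0,T]$ the system
$$\dot x=f(t,x),\qquad x\in\mathbb R^n. \tag{1}$$
The vector field and its first two state derivatives $J^x$ and $J^{xx}$ are continuous, apart from jumps at finitely many times. We denote by $\Phi(t;x)$ the solution starting from $x$. Its first two derivatives in $x$ are the sensitivities, which satisfy (Meyer and Arcak, 2019)
$$\dot S^x=J^xS^x,\qquad \dot S^{xx}=J^xS^{xx}+J^{xx}(S^x\otimes S^x), \tag{2}$$
with $S^x(0)=I$ and $S^{xx}(0)=0$.

Fix an interval matrix $\mathcal J$ and $K>0$. Let $\mathcal F$ be the class of systems (1) whose trajectories from $X_0$ stay, during $[0,T]$, in an open set where $J^x\in\mathcal J$ and all entries of $J^{xx}$ lie in $[-K,K]$ at all times. Fix an output index $i$ and set
$$M(f)=\max_{x\in X_0}\Phi_i(T;x).$$
The tight interval consists of these maxima and the corresponding minima. The change of variable $x\mapsto-x$ preserves the bounds, so the minima are handled by reflecting all sampling sets through the center of $X_0$.

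**Assumption 3.** Every diagonal interval of $\mathcal J$ has positive length, and every node of $\mathcal G$ has a path to $i$.

This assumption holds throughout. Its second part only removes states that do not influence $x_i$. Its first part restricts the optimality statements only, since widening the diagonal preserves soundness. We write $C_0$ for the component of $i$. No edge leaves $C_0$.

Fix $\gamma\in(0,1/4]$, as small as desired. For a target accuracy $\varepsilon$, a *simulation* from $x$ returns $\Phi$, $S^x$ and $S^{xx}$ on all of $[0,T]$, with arbitrary entrywise errors of at most
$$\gamma\varepsilon,\qquad \gamma\sqrt\varepsilon,\qquad \gamma, \tag{3}$$
respectively. These errors have the same effect on a Taylor expansion over a distance $\sqrt\varepsilon$.

**Problem 4.** Given $\mathcal J$, $K$, $T$, $X_0$ and $\varepsilon$, and with access to $f\in\mathcal F$ through simulations only, return a number in $[M(f),M(f)+\varepsilon]$ using as few simulations as possible.

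## 4. Sensitivity rows

Call a piecewise continuous function $A:[0,T]\to\mathcal J$ *admissible*. Let $\Psi_A$ be its transition matrix, and set
$$p_A(t)=e_i^\top\Psi_A(T,t).$$
If $A$ is the Jacobian along a trajectory, then $p_A(0)$ is row $i$ of $S^x(T)$. Some zeros of this row are irrelevant: the identity flow has many, yet one vertex determines its maximum. The next definition discards such cases.

**Definition 5.** An admissible $A$ is *regular* if its diagonal entries stay at a positive distance from their bounds and $p_A(t)$ has no zero entry for some $t$. We set
$$\mathcal P=\{p_A(0)\mid A\text{ regular}\},\qquad \mathcal D=\bigcup_{p\in\mathcal P}F(p),\qquad d=\dim\mathcal D .$$

Thus $d$ is the largest number of zero entries of a row of $\mathcal P$. It depends only on $\mathcal J$, $T$ and $i$.

**Lemma 6.** *There is a matrix $A_*$ in the relative interior of $\mathcal J$ such that, for all $l\in C_0$ and $v\neq0$, the function $t\mapsto e_l^\top e^{tA_*}v$ has only isolated zeros.*

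*Proof.* By analyticity, it suffices to make $(A_*,e_l^\top)$ observable for all $l\in C_0$. Choose the off-diagonal part $B$ in the relative interior of its bounds, with $B_{kj}\ne0$ for every edge $j\to k$.

Suppose that $B+\operatorname{diag}(\lambda)$ is unobservable from $l$. It then has a complex eigenvector $v$ with $v_l=0$. Let $\mu$ be its eigenvalue and $I$ its support. Every node has a path to $l$, so some edge goes from $I$ to a node $k\notin I$. The equation $(Bv)_k=0$ is therefore a nontrivial linear constraint on $(v_j)_{j\in I}$. Hence $|I|\geq2$ and, up to scaling, $v$ depends on $|I|-2$ parameters.

For $j\in I$ we have $\lambda_j=\mu-(Bv)_j/v_j$. These are $|I|$ rational functions of $|I|-1$ parameters, so they satisfy a nontrivial polynomial equation. There are finitely many choices of $(l,I,k)$. Almost every real $\lambda$ inside the diagonal bounds avoids all the resulting equations. ∎

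**Lemma 7.** *The set $\mathcal P$ is nonempty and open. Every $p\in\mathcal P$ has a nonzero entry in $C_0$. Moreover, $p=p_A(0)$ for an admissible $A$ that equals $A_*$ on some interval $[0,\tau]$, $\tau>0$, and stays in a compact subset of the relative interior of $\mathcal J$.*

*Proof.* The constant matrix $A_*$ is regular by Lemma 6. Since no edge leaves $C_0$, transition matrices are block triangular with an invertible diagonal block on $C_0$. This gives the nonzero entry.

Let $p=p_A(0)$ with $A$ regular, and take $t_1\in(0,T)$ such that $p_A(t_1)$ has no zero entry. For small $\nu>0$, $\theta\ge0$ and $u\in\mathbb R^n$, let $A^{\theta,u}$ equal $A_*$ on $[0,\theta)$, and
$$(1-\theta)A(t)+\theta A_*+\nu^{-1}\mathbf 1_{[t_1,t_1+\nu]}(t)\operatorname{diag}(u)$$
on $[\theta,T]$. The map $G(\theta,u)=p_{A^{\theta,u}}(0)$ and its derivative in $u$ are continuous, and
$$\frac{\partial G}{\partial u_j}(0,0)=\frac1\nu\int_{t_1}^{t_1+\nu}p_{A,j}(t)\,e_j^\top\Psi_A(t,0)\,dt .$$
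As $\nu\to0$, these rows tend to nonzero multiples of the rows of $\Psi_A(t_1,0)$. Fix $\nu$ so that they are independent.

For small $u$, the function $A^{0,u}$ is regular, so $\mathcal P$ contains a neighborhood of $p$. The implicit function theorem also gives $u(\theta)\to0$ with $G(\theta,u(\theta))=p$. For small $\theta>0$, the function $A^{\theta,u(\theta)}$ has the required properties. ∎

## 5. Reachability algorithm

The procedure is given in Algorithm 1. The following subsections show that it samples in the right place, that its grid is fine enough, and that its order of complexity cannot be improved.

> **Algorithm 1.** Upper bound on coordinate $i$.
>
> **Input:** $X_0$, $\varepsilon$, and a list of faces covering $\mathcal D$, of maximal dimension $\hat d$.
>
> **Step 1:** From (2), obtain bounds $H_j\ge|\partial^2\Phi_i(T;x)/\partial x_j^2|$ on $X_0$.
>
> **Step 2:** Set $a_j=\max\big(1,\big\lceil w_j(\hat dH_j/(4\varepsilon))^{1/2}\big\rceil\big)$. Grid each listed face with $a_j+1$ equally spaced values of each free coordinate $j$, endpoints included.
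>
> **Step 3:** Simulate from all grid points.
>
> **Output:** The largest computed value of $\Phi_i(T;\cdot)$, plus $3\varepsilon/4$.

Step 1 is borrowed from Meyer and Arcak (2019). By Gronwall's inequality, one valid choice is $H_j=n^2KTe^{2LT}$, where $L=\max_{A\in\mathcal J}\|A\|$.

### 5.1 The minimal sampling set

**Theorem 8.** *Under Assumption 3, a nonempty closed set $Y\subseteq X_0$ satisfies*
$$\max_{x\in Y}\Phi_i(T;x)=M(f)\quad\text{for all }f\in\mathcal F$$
*if and only if $\mathcal D\subseteq Y$.*

*Proof. Sufficiency.* Given $f\in\mathcal F$, let $f^\theta$ equal $(1-\theta)f+\theta A_*x$ on $[0,T-\theta)$ and $A_*x$ on $[T-\theta,T]$. As $\theta\to0$, its trajectories from $X_0$ converge uniformly to those of $f$. For small $\theta$ they therefore stay in the open set where the bounds hold.

The Jacobian along each of these trajectories is regular. Its diagonal stays away from the bounds, and near $T$ we have $p_A(t)=e_i^\top e^{(T-t)A_*}$, to which Lemma 6 applies. The gradient of $\Phi_i^\theta(T;\cdot)$ thus belongs to $\mathcal P$ everywhere on $X_0$.

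By first-order optimality, a maximizer with gradient $p$ lies in $F(p)\subseteq\mathcal D$. Since $\mathcal D$ is a finite union of faces, it is closed, and we conclude by letting $\theta\to0$.

*Necessity.* Fix $p\in\mathcal P$, take $A$ and $\tau$ from Lemma 7, and choose $l\in C_0$ with $p_l\ne0$. Reduce $\tau$ so that $p_{A,l}$ does not vanish on $[0,\tau]$. Set
$$b(t)=e_l^\top e^{tA_*},\qquad m=\int_0^\tau|p_{A,l}(t)|\,dt .$$
Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ exactly at $0$. For $y\in F(p)$ and $\alpha,h>0$, define
$$f^y(t,x)=A(t)x+\alpha\operatorname{sign}(p_l)\,\mathbf 1_{[0,\tau]}(t)\,\beta\Big(\frac{x_l-b(t)y}{h}\Big)e_l. \tag{4}$$
The added term changes only one diagonal entry of the Jacobian. Hence $f^y\in\mathcal F$ whenever $\alpha/h$ is small and $\alpha\max|\beta''|\le Kh^2$.

Variation of constants gives $\Phi^y(t;x)=\Psi_A(t,0)x+O(\alpha)$. Substituting this estimate back into the same formula gives, uniformly in $x$ and $y$,
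$$\Phi_i^y(T;x)=px+\alpha\int_0^\tau|p_{A,l}(t)|\,\beta\Big(\frac{b(t)(x-y)}h\Big)dt+O\Big(\frac{\alpha^2}h\Big). \tag{5}$$

Suppose that $y\notin Y$, and take $h=1$. The integral equals $m$ at $x=y$. By Lemma 6 it is smaller at every other point, so it is at most some $m'<m$ on $Y$. Also $px\le py$ on $X_0$. For small $\alpha$, the value at $y$ therefore exceeds the maximum over $Y$. ∎

### 5.2 Sampling the faces

**Theorem 9.** *Under Assumption 3, let $f\in\mathcal F$ and let $Y$ be the grid of Step 2 for any integers $a_j\ge1$. Then*
$$0\le M(f)-\max_{x\in Y}\Phi_i(T;x)\le\max_{F}\sum_{j\text{ free in }F}\frac{H_jw_j^2}{8a_j^2}, \tag{6}$$
*where $F$ ranges over the listed faces. Algorithm 1 solves Problem 4 with $O(\varepsilon^{-\hat d/2})$ simulations as $\varepsilon\to0$. Listing the faces of $\mathcal D$ gives $\hat d=d$.*

*Proof.* By Theorem 8, some listed face contains a maximizer. On an interval of length $\delta$, a function with $|g''|\le H$ exceeds the larger of its endpoint values by at most $H\delta^2/8$. Move the free coordinates of the maximizer one at a time, each to the better of the two adjacent grid values. This proves (6).

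With the choice in Step 2, the right side of (6) is at most $\varepsilon/2$. The simulation error is at most $\varepsilon/4$, so the output lies in $[M(f),M(f)+\varepsilon]$. Each face contains at most $(1+\max_ja_j)^{\hat d}$ grid points. ∎

### 5.3 Optimality

Lower bounds in global optimization are classically obtained by hiding a small bump (Nemirovski and Yudin, 1983). A sparse $\mathcal J$ may forbid a bump in $d$ variables. We use instead the scalar bump (4), which is active on a thin slab of initial states. The slab turns around $y$ as time passes, so its effect accumulates only near $y$.

**Theorem 10.** *Let Assumption 3 hold and $d\ge1$. There is $c>0$, depending on the data and on $\gamma$, with the following property for all small $\varepsilon$. Any algorithm, possibly adaptive and randomized, that solves Problem 4 with probability at least $2/3$, for every $f\in\mathcal F$ and all errors allowed by (3), needs at least $c\,\varepsilon^{-d/2}$ simulations in the worst case.*

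*If every interval of $\mathcal J$ has positive length, the same holds for exact simulations.*

*Proof.* Take $p\in\mathcal P$ with $d$ zero entries, and use (4) with
$$\alpha=\kappa h^2,\qquad \kappa=K/\max|\beta''|,\qquad h=\sqrt{2\varepsilon/(\kappa m)} .$$
For small $\varepsilon$, all $f^y$ belong to $\mathcal F$, as does $f^0(t,x)=A(t)x$. For $y\in F(p)$, equation (5) gives
$$M(f^0)=py,\qquad M(f^y)\ge py+2\varepsilon-O(h^3)>py+\varepsilon. \tag{7}$$

We first show that $f^y$ and $f^0$ cannot be distinguished away from $y$. Define
$$\omega(r)=\sup_{\|v\|=1}\operatorname{meas}\{t\in[0,\tau]:|b(t)v|\le r\}.$$
Then $\omega(r)\to0$ as $r\to0$. Otherwise, compactness would give a unit vector $v$ such that $b(t)v$ vanishes on a set of positive measure, contradicting Lemma 6.

For small $\varepsilon$, the trajectories of $f^y$ and $f^0$ from the same $x$ differ by $O(h^2)\le h$. Along the trajectory of $f^y$, the nonlinear term and its derivatives therefore vanish unless $|b(t)(x-y)|\le2h$. If $\|x-y\|\ge\rho h$, the set of such times has measure at most $\omega(2/\rho)$.

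On this set of times, the nonlinear term and its first two derivatives are $O(h^2)$, $O(h)$ and $O(1)$. By (1), (2) and Gronwall's inequality, the functions $\Phi$, $S^x$ and $S^{xx}$ of the two systems differ on $[0,T]$ by at most
$$c_1h^2\omega(2/\rho),\qquad c_1h\,\omega(2/\rho),\qquad c_1\omega(2/\rho),$$
where $c_1$ does not depend on $h$, $\rho$, $x$ or $y$. Since $h^2$ is proportional to $\varepsilon$, we can fix $\rho$, independently of $\varepsilon$, so that these differences are within the tolerances (3).

The face $F(p)$ contains $q\ge c_2h^{-d}$ points at mutual distances of at least $2\rho h$, with $c_2>0$ independent of $h$. Suppose that the algorithm uses fewer than $q/3$ simulations, and run it on $f^0$ with exact answers. Each query is at distance less than $\rho h$ from at most one of the $q$ points. One of them, $y$, is therefore approached this closely with probability less than $1/3$.

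With probability greater than $1/3$, the run stays away from $y$ and returns at most $py+\varepsilon$. The answers it receives are then also valid for $f^y$, for which the output is wrong by (7). This is a contradiction.

Finally, suppose that all intervals have positive length. Replace the bump in (4) by
$$\prod_{j=1}^n\beta\big((x-\Psi_A(t,0)y)_j/h\big)$$
and reduce $\kappa$ so that the bound $K$ holds. By Lemma 7, the system is still in $\mathcal F$ for small $h$, and (7) is unchanged. For a large fixed $\rho$, trajectories with $\|x-y\|\ge\rho h$ never meet the support of the bump. The two systems then give identical answers, and the same counting argument applies. ∎

## 6. Explicit sampling sets

### 6.1 Arbitrary sign patterns

A node $j$ is *coherent* if all directed walks from $j$ to $i$ have the same sign $\sigma_j^0$. The empty walk at $i$ counts as positive. Let $U$ be the set of coherent nodes. A node with an edge to an incoherent node is incoherent, so the incoherent nodes form a union of components.

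An incoherent component is *leading* if every edge leaving it ends in $U$. If $U$ is empty, the only leading component is $C_0$. Otherwise $C_0\subseteq U$. Let $r$ be the number of incoherent nodes outside the leading components.

For a leading component $C$, we form an undirected signed graph $\hat C$ from the edges that start in $C$. An edge $j\to l$ of sign $s$ with $l\in U$ is replaced by an edge of sign $s\sigma_l^0$ from $j$ to one additional node, the *ground*. Parallel edges of equal sign are identified. We call the edges of $\hat C$ *links*.

Given $\sigma\in\{\pm1\}^C$, label the ground $+1$. A link $\{j,l\}$ of sign $s$ is *satisfied* if $\sigma_j=s\sigma_l$, and *violated* otherwise. No labeling satisfies all links, since $C$ is incoherent. Labeling along a spanning tree then shows that $\hat C$ contains a negative cycle.

We call $C$ a *ring* if $\hat C$ is a single cycle, possibly of length two. We call it *competitive* if it is not a ring and some labeling violates all links. Let $Q$ be the set of vertices $\sigma$ of $X_0$ such that:

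- $\sigma_j=\sigma_j^0$ for $j\in U$;
- exactly one link is violated in each ring;
- at least one link is satisfied in each other leading component.

Let $\mathcal D_{\mathcal G}$ be the union of the faces whose vertices all belong to $Q$ and on which at least one coordinate of $C_0$ is fixed.

To relate $Q$ to the sensitivities, consider two *elementary operations* on a row $p$. The first multiplies an entry by a positive number. The second adds $\kappa sp_l$ to $p_j$, where $\kappa>0$ and $j\to l$ is an edge of sign $s$. Let $\mathcal E$ be the set of rows obtained from $e_i^\top$ by such operations.

**Lemma 11.** *The sign vectors of the rows of $\mathcal E$ without zero entries are exactly the elements of $Q$.*

The proof uses the duality between voter models and coalescing particles. For undirected graphs with only negative edges, the special role of bipartite graphs and cycles is known from the anti-voter model (Aldous and Fill, 2002, Chapter 14).

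*Proof. Step 1: inclusion in $Q$.* The set $Q$ is invariant under the copy $\sigma_j\leftarrow s\sigma_l$ along any edge $j\to l$ of sign $s$. For $j\in U$, the copy changes nothing. For $j$ in a leading component, it makes a link satisfied. If it changes a label in a ring, it moves the violation to the other link at $j$. The remaining labels are unconstrained.

The set $Q$ contains a vertex with $\sigma_i=+1$. It follows by induction that each $p\in\mathcal E$ admits $\sigma\in Q$ with $\sigma_jp_j\ge0$ for all $j$. Indeed, if an addition destroys this property at $j$, the corresponding copy restores it.

*Step 2: tokens.* Represent a vector in $\{-1,0,1\}^n$ by signed tokens on its nonzero coordinates. A *move* takes a token along an edge and multiplies its sign by the sign of the edge. The target must either be empty or hold a token of the resulting sign, in which case the two tokens *merge*.

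The closure $\overline{\mathcal E}$ is invariant under elementary operations and under setting an entry to zero. If the configuration after a move $j\to l$ is the sign vector of a row of $\overline{\mathcal E}$, then so is the configuration before it: add $sp_l$ to $p_j=0$, and erase $p_l$ if $l$ was empty. A row of $\overline{\mathcal E}$ without zeros has the same signs as nearby rows of $\mathcal E$. It therefore suffices to reduce each $\sigma\in Q$ to a single positive token at $i$.

*Step 3: slides.* Inside a component, a move to an empty node can be undone. Take a directed cycle through the edge used. Advance each token on this cycle by one step, starting with the given move and proceeding backwards around the cycle. Repeat such rounds until every token has gone around twice. All positions and signs are then restored.

A token can thus *slide* to an empty neighbor in its component in either direction, with the other tokens unchanged. A token that satisfies a link to the ground can *exit* into $U$. Tokens in $U$ always carry the signs $\sigma^0$, so they never obstruct such moves and can all be merged at $i$.

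*Step 4: each leading component $C$ can be reduced to at most one token.* If $C$ is a ring, delete its violated link. The remaining links form a satisfied path, along which the tokens can be merged or brought to the ground.

Let $C$ not be a ring. A satisfied link allows a first merge or exit. Continue as long as possible. Suppose that $k$ tokens remain, with $2\le k<|C|$, and that no sequence of slides permits another merge or exit. By Lemma 1, the tokens can be placed on any $k$ nodes of $C$. Whenever two of them are joined by a path in $C$ with empty interior, the product of their signs and the sign of the path must be negative. This has two consequences.

(a) No two nodes of $C$ are joined by links of both signs. If $k=2$, the links inside $C$ contain no negative cycle, since two tokens on it would be joined by paths of both signs.

(b) Tokens on two neighbors of an empty node would enter it with opposite signs. Three signs cannot be pairwise opposite, so $k=2$ whenever some node has three neighbors in $C$.

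If $U$ is empty, the negative cycle of $\hat C$ and (a) give $k>2$. By (a) and (b), every node has at most two links. Hence $\hat C$ is a cycle, a contradiction.

If $U$ is nonempty, let $g$ be any node linked to the ground. It has only one such link, since otherwise any token on $g$ could exit. By (b), it has only one neighbor in $C$.

Suppose that some node $v$ has three neighbors in $C$, so that $k=2$. Put the tokens on two neighbors of $v$ that lie outside a shortest path from $v$ to $g$. Either token can slide to $g$, and they would arrive with opposite signs. One of them can therefore exit, which is excluded.

It follows that the links inside $C$ form a path, with at most one ground link at each end and none elsewhere. Since $\hat C$ contains a cycle, it is a single cycle, again a contradiction.

*Step 5: the remaining tokens.* Suppose that $U$ is nonempty. A single token in a leading component has walks of both signs to $i$, so it can exit. After emptying these components, move the other $r$ tokens into them one at a time, nearest first, and let each exit.

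If $U$ is empty, the single token in $C_0$ can reach any node of $C_0$ with either sign. Bring the other tokens to $C_0$ one at a time, nearest first, and position this token so that it merges with each arrival. Finally, move it to $i$ with positive sign. ∎

**Theorem 12.** *Under Assumption 3, $\mathcal D\subseteq\mathcal D_{\mathcal G}$ for every $T$. If all off-diagonal intervals contain $0$ and the diagonal intervals have a common interior point, then $\mathcal D=\mathcal D_{\mathcal G}$ for all sufficiently large $T$. Moreover,*
$$\dim\mathcal D_{\mathcal G}=r+\sum_{C\text{ leading}}d_C, \tag{8}$$
*where $d_C=1$ for a ring, and otherwise $d_C=|C|-\mathbf 1_{\{C\text{ competitive}\}}-\mathbf 1_{\{i\in C\}}$.*

*Proof.* For $A\in\mathcal J$, right multiplication by $I+\delta A$ is a sequence of elementary operations up to $O(\delta^2)$. Euler approximation therefore gives $\mathcal P\subseteq\overline{\mathcal E}$. Let $p\in\mathcal P$. Since $\mathcal P$ is open, every vertex of $F(p)$ is the sign vector of a row of $\mathcal P$, and belongs to $Q$ by Lemma 11. By Lemma 7, some coordinate of $C_0$ is fixed on $F(p)$. This proves the inclusion.

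Conversely, take a face $F$ of $\mathcal D_{\mathcal G}$. Every free node $j$ has a path to a fixed one. Let $j\to\pi(j)$, of sign $s_j$, be the first edge of a shortest such path. Define a vertex $\sigma$ of $F$ recursively by $\sigma_j=-s_j\sigma_{\pi(j)}$ for free $j$.

Lemma 11 provides a row of $\mathcal E$ with signs $\sigma$. Cancel its free entries, farthest first, by additions along the edges $j\to\pi(j)$. The resulting row $p$ satisfies $F(p)=F$.

Let $a$ be the common interior point of the diagonal intervals. Up to a positive factor, each elementary operation is produced by holding $A$ at $aI\pm\delta e_je_j^\top$ or $aI+\delta s\,e_le_j^\top$ for a suitable time, with $\delta>0$ small. Arrange these periods backwards from $T$ and fill the remaining time with $aI$. The resulting function is regular, because its row passes through the signs $\sigma$. Thus $F\subseteq\mathcal D$ for all large $T$, and there are finitely many faces.

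The constraints defining $Q$ act on disjoint coordinates, so (8) can be checked component by component. In a ring, the violated link must touch every free node, and flipping a free node moves the violation to its other link. One free node is therefore possible. Two free nodes would share both their links, which requires $C=C_0$ and $|C|=2$, and is then excluded by the definition of $\mathcal D_{\mathcal G}$.

In any other leading component, $Q$ only excludes the labelings that violate all links. If these exist, there is exactly one when there is a ground, and there are exactly two, opposite to each other, when $C=C_0$. Avoiding them requires fixing one or two coordinates, respectively. If they do not exist, the only requirement is to fix one coordinate when $C=C_0$. ∎

### 6.2 Strongly connected systems

For $n\ge3$, let $\Gamma$ be the union of the edges of $X_0$ whose two endpoints each have at most one sign change. It is a closed polygon with $2n$ edges.

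**Corollary 13.** *Let $\mathcal G$ be strongly connected and $n\ge2$. Allow the coordinates to be reordered and their signs to be changed. Then $\mathcal D_{\mathcal G}$ is given by the first applicable row below.*

| Sign pattern | $\mathcal D_{\mathcal G}$ | Dimension |
|---|---|---|
| All edges positive | The vertex $\overline x$ | $0$ |
| Cyclic pattern | The polygon $\Gamma$ | $1$ |
| All edges negative | Points with some coordinate at its upper bound and another at its lower bound | $n-2$ |
| Any other | The whole boundary of $X_0$ | $n-1$ |

*Proof.* If $i$ is coherent, so are all nodes, and changing signs according to $\sigma^0$ gives the first row. Otherwise the whole graph is one leading component without ground. For $n\ge3$, it is a ring exactly when it can be given the cyclic pattern, and then $Q$ is the vertex set of $\Gamma$. If it is competitive, change signs according to a labeling that violates all links. All edges become negative, and $Q$ omits only $\underline x$ and $\overline x$. In the remaining cases, including $n=2$, the set $Q$ contains every vertex. ∎

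### 6.3 Rings with weak additional couplings

The magnitudes in $\mathcal J$ can make $d$ much smaller than the signs suggest. The widened matrix in the next result belongs to the last row of Corollary 13, yet it has $d\le1$.

**Proposition 14.** *Let all matrices of $\mathcal J$ have the cyclic pattern. Suppose that the edges whose intervals exclude $0$ form a strongly connected graph on all $n$ nodes. For every $T_0>0$ there is $\eta>0$ such that, after widening every entry of $\mathcal J$ by $[-\eta,\eta]$, we have $\mathcal D\subseteq\Gamma$ for all $i$ and all $T\ge T_0$.*

*Proof.* By Lemma 2, all matrices $A^{[2]}$ with $A\in\mathcal J$ dominate entrywise one matrix $B$ with nonnegative off-diagonal entries. We can take the positive off-diagonal entries of $B$ to be the moves of two tokens along edges whose intervals exclude $0$. By Lemma 1, $B$ is irreducible, so $e^{tB}$ has positive entries for $t>0$.

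The comparison $\Psi_A^{(2)}(t,s)\ge e^{(t-s)B}$ gives a uniform positive lower bound on all $2\times2$ minors when $t-s\in[T_0,2T_0]$. By Gronwall's inequality, these minors remain positive after a small widening. Any $T\ge T_0$ is a sum of such durations. By the Cauchy–Binet formula, all $2\times2$ minors of $\Psi_A(T,0)$ are then positive.

Consider the submatrix formed by row $i$ and any other row. Its columns are planar vectors whose angles increase strictly, over a range smaller than $\pi$. Row $i$ thus has at most one zero, and at most one sign change whichever sign is given to that zero. Hence $F(p_A(0))\subseteq\Gamma$. ∎

### 6.4 Comparison to earlier sensitivity methods

The criterion of Xue et al. (2017) and Meyer et al. (2018) treats the sensitivities one at a time. For a system with the cyclic pattern, all $n$ entries of a row may change sign, so this criterion may fix no coordinate. Theorem 12 nevertheless reduces the search to a curve.

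Counting sign changes in cyclic systems goes back to Mallet-Paret and Smith (1990). Cooperative, cyclic and competitive patterns also appear in the classification of $k$-positive systems by Weiss and Margaliot (2021). These works concern invariant sets and asymptotic behavior. The contributions here are the minimal sampling set, its description for all graphs, and the matching complexity bounds. The table below summarizes the comparison for one output bound.

| Method | Requirement | Samples | Distance to the tight bound |
|---|---|---|---|
| Vertex evaluation | Sign-stable sensitivities | $1$ | $0$ |
| Meyer and Arcak (2019) | Bounds on $J^x$, $J^{xx}$ | $a^n$, for $a$ values per coordinate | Need not tend to $0$ |
| Algorithm 1 on $\mathcal D$ | Bounds on $J^x$, $J^{xx}$ | $O(\varepsilon^{-d/2})$ | At most $\varepsilon$ |

## 7. Numerical illustration

The figures below follow directly from (6) and do not include integration errors. Diagonal intervals are widened where needed.

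Consider first the Goodwin oscillator with $n\ge3$ states,
$$\dot x_1=\frac1{1+x_n^q}-\mu_1x_1,\qquad \dot x_j=x_{j-1}-\mu_jx_j\quad(j\ge2),$$
with an integer $q\ge2$ and $X_0$ in the open positive orthant. Its Jacobian has the cyclic pattern. The polygon $\Gamma$ is centrally symmetric and depends on neither $i$ nor $T$. The same $2na$ trajectories, with $a$ subintervals per edge, therefore give upper and lower bounds on every coordinate at every time. The error is at most $\max_jH_jw_j^2/(8a^2)$, with $H_j$ taken for that coordinate and time. For $n=20$ and $a=10$, this requires $400$ simulations, whereas a full grid of the same spacing has at least $10^{20}$ points.

Consider next the six-state unicycle of Meyer and Arcak (2019):
$$\dot x_1=v\cos x_3+x_4,\qquad\dot x_2=v\sin x_3+x_5,\qquad\dot x_3=0.3+x_6,$$
with constant $x_4,x_5,x_6$, and $v=0.25$, $T=10$, $w_3=\pi/8$, $w_6=0.06$. For the output $x_1$, we have $U=\{1,4\}$, one ring $\{3\}$, and $r=1$. A single face with free coordinates $x_3$ and $x_6$ suffices.

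Direct differentiation gives $H_3=vT$ and $H_6=vT^3/3$. With $a$ subintervals per coordinate, the error (6) is below $0.086/a^2$. The output $x_2$ is treated in the same way. All four position bounds are thus certified within $0.022$ by $36$ simulations, and within $0.001$ by $484$. The finest grid of Meyer and Arcak uses $729$ samples and carries no such accuracy guarantee.

## 8. Conclusion

For Jacobian bounds with diagonal intervals of positive length, the initial states that matter for an interval bound form a union of faces, and no smaller closed set works for all systems in the class. The dimension $d$ of this union fixes the order $\varepsilon^{-d/2}$ of the number of simulations under the tolerances (3). The signed graph of the Jacobian gives an explicit enclosure of this union, which is a curve for negative feedback rings of any size.

Three questions remain. The optimality proofs use time-varying systems, and we do not claim them for the autonomous subclass. The lower bound for exact simulations is proved only when all Jacobian intervals have positive length. Finally, Section 6 computes or bounds $d$, but does not give an algorithm that finds it for every interval matrix and horizon.
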